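\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,physics}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hcG}{\widehat{\cG}}
\newcommand{\mI}{\mathbb{I}}

\title{A Short Proof of Closure for Quantum Message Passing\\
on Trees over Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the closure theorem of Mandal and Pfister. The
theorem concerns tree factor graphs over finite abelian groups with check,
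equality, homomorphism, marginalization, and automorphism factors. It says
that if the leaves carry finite heralded mixtures of group-covariant
pure-state channels, then so does every edge, up to isometric equivalence.

The original proof puts the channels in a Fourier canonical form and computes
the output of each type of factor. Ours handles every factor whose constraint
is a subgroup, which includes all five types, by one argument. Its only tool is
the simultaneous diagonalization of commuting unitaries. The known eigen list
update rules follow afterwards as instances of one conditional-probability
formula.
\end{abstract}

\section{Introduction}

A factor graph describes a code through its local constraints. When the graph
is a tree, belief propagation estimates a code symbol optimally by merging
information one constraint at a time~\cite{KFL}. The recursion is useful
because the output of a step is an object of the same kind as its inputs.

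When the symbols are sent over a classical-quantum (CQ) channel, the objects to
be merged are quantum states. Renes introduced belief propagation with quantum
messages (BPQM) for binary codes on pure-state channels (PSCs)~\cite{Ren17}. A
parity check turns pure states into mixed ones, so PSCs alone do not support a
recursion. The remedy is to allow \emph{heralded mixtures}, in which a PSC is
chosen at random and the receiver is told the choice. One then has to show that
this larger class is closed under the local updates.

Mandal and Pfister proved closure for arbitrary finite abelian groups
\cite[Theorem~22]{MP}, following their work on $q$-ary channels~\cite{MPq}.
They diagonalize the Gram matrix of a covariant PSC to obtain a canonical form
\cite[Lemmas~9--12]{MP}, compute the outputs of five types of factor
\cite[Lemmas~16--21]{MP}, and conclude by induction. Later accounts for prime
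alphabets \cite[Section~3]{MPRP}, \cite[Section~4]{JNZ} and for $\mathbb{Z}_q$
\cite[Section~4]{Aug} also use a separate operation for each type of node. In
the binary case, Piveteau and Renes had already treated all linear constraints
together \cite[Section~3]{PR}. They complete a generator matrix to an
invertible matrix and follow the state through two explicit unitaries. Their
coordinates split the local code as a direct sum of a wanted and an unwanted
part. Over groups such a splitting need not exist, as the reduction map
$\mathbb{Z}_4\to\mathbb{Z}_2$ shows.

In this work, we prove the general theorem without writing the states in
coordinates. The outgoing message is an average over cosets of a group $\cK$,
which consists of the valid local configurations whose outgoing symbol is
trivial. This average commutes with the action of $\cK$, so it is block
diagonal in the joint eigenspaces of $\cK$. Inside a block, $\cK$ acts by
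phases, so the averaging does nothing and the state stays pure. The label of
the block is the herald.

Our contribution is this proof. It needs no Gram matrix, canonical form,
character sum, or distinction between types of factor. Its ingredients are
known. The view of local constraints as subgroups is that of Forney's group
realizations~\cite{Forney}, and the use of one BPQM rule for all local codes
comes from~\cite{PR}. That a group average destroys coherence between charge
sectors is standard in the theory of superselection rules~\cite{BRS}. For a
parity check, the loss of coherence is noted in \cite[Section~3.3]{Aug} and the
irrelevance of the remaining phase in \cite[Section~4]{JNZ}. For a homomorphism
acting on a canonical state, our blocks are the ones computed in
\cite[Lemma~18]{MP}.

Section~\ref{sec:background} fixes the definitions, and
Section~\ref{sec:closure} contains the whole proof of the closure theorem.
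Section~\ref{sec:rules}, on which that proof does not depend, recovers the
explicit update rules of~\cite{MP}.

\section{Background}\label{sec:background}

\subsection{Finite Abelian Groups and Characters}

All groups are finite, abelian, and written multiplicatively, and all Hilbert
spaces have finite dimension. A character of $\cG$ is a homomorphism from $\cG$
to the unit circle, and $\hcG$ is the group of characters.

We use the spectral theorem for commuting unitaries in the following form. If
$\{U_g\}_{g\in\cG}$ is a unitary representation, then the Hilbert space is the
orthogonal direct sum of the \emph{joint eigenspaces}
\[
  \{v: U_gv=\chi(g)v \text{ for all } g\in\cG\},\qquad \chi\in\hcG .
\]
An operator that commutes with every $U_g$ maps each joint eigenspace into
itself, and hence commutes with the projectors onto these spaces.

\subsection{Quantum Preliminaries}

\begin{defn}
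A \emph{CQ channel} $W$ assigns a density matrix $W(g)$ to each input $g$. A
channel $W'$ is \emph{isometrically equivalent} to $W$ if
$W'(g)=VW(g)V^\dagger$ for all $g$, where $V$ is an isometry on the span of the
supports of the states $W(g)$.
\end{defn}

\begin{defn}
A \emph{$\cG$-covariant PSC} is a channel $W(g)=U_g\ketbra{\psi}{\psi}U_g^\dagger$,
where $\ket{\psi}$ is a unit vector and $\{U_g\}_{g\in\cG}$ is a unitary
representation.
\end{defn}

\begin{defn}
The class $\cM(\cG)$ of \emph{heralded mixtures} consists of the channels that
are isometrically equivalent to one of the form
\begin{equation}\label{eq:mixture}
  W(g)=\sum_{x}p_x\,W_x(g)\otimes\ketbra{x}{x}.
\end{equation}
Here $\{p_x\}$ is a probability distribution on a finite set, the vectors
$\ket{x}$ are orthonormal, and each $W_x$ is a $\cG$-covariant PSC.
\end{defn}

This is the class studied in~\cite{MP}, where the local updates also reach the
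form~\eqref{eq:mixture} after an isometry.

\section{Message Passing on Factor Graphs}\label{sec:closure}

Variables sit on the edges of the graph. Consider a factor with incoming
alphabets $\cG_1,\dots,\cG_r$ and outgoing alphabet $\cG$. We call it a
\emph{subgroup factor} if its valid configurations $c=(g_1,\dots,g_r,h)$ form a
subgroup $\cC\le\cG_1\times\dots\times\cG_r\times\cG$. This property does not
depend on which edge is outgoing, and all the factors of~\cite{MP} have it.
\begin{itemize}
\item \textbf{Equality Factor:} $\cC$ is the diagonal subgroup
  $g_1=\dots=g_r=h$.
\item \textbf{Check, Homomorphism, Marginalization, and Automorphism Factors:}
  $\cC$ is the graph $h=\phi(g_1,\dots,g_r)$ of a homomorphism $\phi$. For a
  check, $\phi$ is the product $g_1\cdots g_r$, and for a marginalization it is
  a coordinate projection.
\end{itemize}

Let $\pi(c)=h$ be the outgoing symbol, and let $\cK=\ker\pi$. As in~\cite{MP},
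outgoing values that cannot occur are removed from the alphabet, so that
$\cG=\pi(\cC)$. Restricting the next factor to this smaller alphabet leaves it
a subgroup factor. Given incoming messages $W_1,\dots,W_r$, the
\emph{induced channel} is
\begin{equation}\label{eq:induced}
  W(h)=\frac{1}{|\cK|}\sum_{c\in\cC:\,\pi(c)=h}
       W_1(g_1)\otimes\dots\otimes W_r(g_r),\qquad h\in\cG .
\end{equation}
Quantum message passing sends this channel along the outgoing edge, after
applying an isometry to its output. The choice of isometries does not affect
membership in $\cM(\cG)$, because conjugating each $W_i$ by $V_i$ conjugates
$W$ by $V_1\otimes\dots\otimes V_r$.

\subsection{Quantum Message Passing for a Subgroup Factor}

\begin{lem}\label{lem:local}
At a subgroup factor, if $W_i\in\cM(\cG_i)$ for every $i$, then the induced
channel $W$ lies in $\cM(\cG)$.
\end{lem}

\begin{proof}
Suppose first that each $W_i$ is a covariant PSC, with vector
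$\ket{\psi^{(i)}}$ and representation $U^{(i)}$. Put
$\ket{\psi}=\bigotimes_i\ket{\psi^{(i)}}$ and $U_c=\bigotimes_iU^{(i)}_{g_i}$.
Then $\{U_c\}$ is a unitary representation of $\cC$, and $W(h)$ is the average
of $U_c\ketbra{\psi}{\psi}U_c^\dagger$ over the coset $\pi^{-1}(h)$ of $\cK$.

\emph{The herald.} Let $\{P_y\}$ be the projectors onto the nonzero joint
eigenspaces of $\{U_k\}_{k\in\cK}$. Conjugation by $U_k$ permutes the terms of
the average, so $W(h)$ commutes with every $U_k$ and hence with every $P_y$.
The isometry $V=\sum_yP_y\otimes\ket{y}$ therefore gives
\begin{equation}\label{eq:blocks}
  VW(h)V^\dagger=\sum_yP_yW(h)P_y\otimes\ketbra{y}{y}.
\end{equation}

\emph{The blocks.} Fix $y$. Since $\cC$ is abelian, every $U_c$ commutes with
$P_y$. Thus the range of $P_y$ contains a common eigenvector of all the $U_c$,
with character $\theta_y$, say. On this range each $U_k$ with $k\in\cK$ is a
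scalar, which must be $\theta_y(k)$. So the representation
$c\mapsto\theta_y(c)^{-1}U_c$ on this range is trivial on $\cK$, and it defines
a unitary representation $R^y$ of $\cG\cong\cC/\cK$. Extend $R^y$ by the
identity on the orthogonal complement. Then
\[
  P_yU_c\ket{\psi}=\theta_y(c)\,R^y_hP_y\ket{\psi}
  \qquad\text{whenever }\pi(c)=h .
\]
The phase $\theta_y(c)$ cancels in the density matrix, so all terms of the
average have the same block, and
\[
  P_yW(h)P_y=R^y_h\,P_y\ketbra{\psi}{\psi}P_y\,(R^y_h)^\dagger .
\]
This is $p_y=\|P_y\ket{\psi}\|^2$ times a $\cG$-covariant PSC. Since
$\sum_yp_y=1$, the channel~\eqref{eq:blocks} has the form~\eqref{eq:mixture}.

\emph{Incoming heralds.} In general, take each $W_i$ in the
form~\eqref{eq:mixture} and let $x$ be the tuple of incoming heralds. After
reordering the registers, $W(h)=\sum_xp_xW^x(h)\otimes\ketbra{x}{x}$, where
$p_x$ is the product distribution and each $W^x$ is induced by covariant PSCs.
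Let $P^x_y$ be the projectors constructed above for $W^x$. The isometry
$\sum_{x,y}P^x_y\otimes\ketbra{x,y}{x}$ brings $W$ to the
form~\eqref{eq:mixture}, with herald $(x,y)$.
\end{proof}

\subsection{Closure on Tree Factor Graphs}

The following statement contains \cite[Theorem~22]{MP}.

\begin{theorem}[Closure on trees]\label{thm:closure}
Let $T$ be a finite tree factor graph over finite abelian groups whose factors
are check, equality, homomorphism, marginalization, or automorphism factors, or
any other subgroup factors. Let $e$ be a directed edge, and let $\cG_e$ be its
alphabet of attainable values. If each leaf $e'$ of the computation tree of $e$
carries a message in $\cM(\cG_{e'})$, then the message that quantum message
passing sends along $e$ lies in $\cM(\cG_e)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:local} at each factor of the computation tree, working
from the leaves toward $e$.
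\end{proof}

\section{Application to Eigen List Updates}\label{sec:rules}

Decoding and density evolution use numerical descriptions of the messages. We
now read these off from the proof above. The vectors
$\ket{\chi}=|\cG|^{-1/2}\sum_g\overline{\chi(g)}\ket{g}$, for $\chi\in\hcG$,
form the usual orthonormal Fourier basis. The \emph{eigen list}
$\{\lambda_\chi\}$ of a covariant PSC lists the eigenvalues of its Gram matrix
$\Gamma_{g,g'}=\bra{\psi}U_g^\dagger U_{g'}\ket{\psi}$ on these
vectors~\cite{MP}. The next lemma identifies it with the distribution of
$\ket{\psi}$ over the joint eigenspaces, an invariant familiar from the theory
of asymmetry~\cite{MS}.

\begin{lem}\label{lem:list}
For a $\cG$-covariant PSC, write $\ket{\psi}=\sum_\chi v_\chi$ with
$U_gv_\chi=\chi(g)v_\chi$, and put $\mu_\chi=\|v_\chi\|^2$. Then
$\lambda_\chi=|\cG|\mu_\chi$, and the channel is isometrically equivalent to
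the PSC with the $|\cG|$-dimensional states
$\sum_\chi\sqrt{\mu_\chi}\,\chi(g)\ket{\chi}$.
\end{lem}

\begin{proof}
The $v_\chi$ are orthogonal, so
$\Gamma_{g,g'}=\sum_\chi\mu_\chi\overline{\chi(g)}\chi(g')$. This says that
$\Gamma=\sum_\chi|\cG|\mu_\chi\ketbra{\chi}{\chi}$. The isometry is
$v_\chi\mapsto\sqrt{\mu_\chi}\ket{\chi}$.
\end{proof}

Applying this isometry controlled on the herald compresses every message in
Theorem~\ref{thm:closure} to a quantum register of dimension $|\cG_e|$ and a
classical label.

Now consider a subgroup factor whose inputs are covariant PSCs with
distributions $\mu^{(1)},\dots,\mu^{(r)}$. Draw independent random characters
$\chi_i\sim\mu^{(i)}$, and form the character $\theta(c)=\prod_i\chi_i(g_i)$ of
$\cC$. Let $y$ be its restriction to $\cK$. For each possible $y$, fix any
character $\theta_y$ of $\cC$ with this restriction. Then $\theta/\theta_y$ is
trivial on $\cK$, so there is a unique $\xi\in\hcG$ with
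\begin{equation}\label{eq:factorization}
  \theta(c)=\theta_y(c)\,\xi(h)\qquad\text{for all }c=(g_1,\dots,g_r,h)\in\cC .
\end{equation}

\begin{lem}\label{lem:rule}
In this setting, let $q(y,\xi)$ be the joint distribution of $y$ and $\xi$. The
induced channel is the heralded mixture with probabilities and eigen lists
\[
  p_y=\sum_{\xi\in\hcG}q(y,\xi),\qquad
  \lambda^y_\xi=|\cG|\,\frac{q(y,\xi)}{p_y}\quad(p_y>0).
\]
\end{lem}

\begin{proof}
Label the projectors $P_y$ in Lemma~\ref{lem:local} by their characters of
$\cK$. The construction of $R^y$ used only that $\theta_y$ is a character of
$\cC$ extending $y$, so it applies to the present choice. The vectors
$v^{(1)}_{\chi_1}\otimes\dots\otimes v^{(r)}_{\chi_r}$ are orthogonal, sum to
$\ket{\psi}$, and have squared norms $\prod_i\mu^{(i)}_{\chi_i}$. On such a
vector $U_c$ acts as $\theta(c)$. Hence the vector lies in the range of $P_y$,
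and $R^y_h$ acts on it as $\xi(h)$ by~\eqref{eq:factorization}. So the
component of $P_y\ket{\psi}$ in the $\xi$-eigenspace of $R^y$ has squared norm
$q(y,\xi)$. Now normalize and apply Lemma~\ref{lem:list}.
\end{proof}

The update is thus classical conditioning on the dual groups, in line with the
channel duality of Renes~\cite{Ren18}. Table~\ref{tab:rules} writes
out~\eqref{eq:factorization} for each factor. Substituting
$\mu^{(i)}=\lambda^{(i)}/|\cG_i|$ in its five rows gives the formulas of
\cite[Lemmas~16, 17, 18, 20, and 21]{MP}, respectively. If, in the third row,
$\mu^{(1)}$ is supported on characters that are trivial on $\ker\phi$, then the
herald takes one value, which we represent by the trivial character. This is
\cite[Lemma~19]{MP}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\caption{Instances of Lemma~\ref{lem:rule}. The character $\eta$ labels the
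herald $y$. The set $\cT\subseteq\widehat{\cG}_1$ contains one character for
each possible restriction to $\ker\phi$.}
\label{tab:rules}
\medskip
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Factor} & \textbf{Constraint} & $\theta_y(c)$ &
\textbf{Eq.~\eqref{eq:factorization}} & $q$\\
\hline
Check & $h=g_1g_2$ & $\eta(g_1)$ & $\chi_1=\eta\xi,\ \chi_2=\xi$ &
$\mu^{(1)}_{\eta\xi}\,\mu^{(2)}_{\xi}$\\
Equality & $h=g_1=g_2$ & $1$ & $\chi_1\chi_2=\xi$ &
$\sum_\chi\mu^{(1)}_{\chi}\mu^{(2)}_{\xi\chi^{-1}}$\\
Homomorphism & $h=\phi(g_1)$ & $\eta(g_1),\ \eta\in\cT$ &
$\chi_1=\eta\cdot(\xi\circ\phi)$ & $\mu^{(1)}_{\eta\cdot(\xi\circ\phi)}$\\
Marginalization & $g_1=(h,g')$ & $\eta(g')$ & $\chi_1=(\xi,\eta)$ &
$\mu^{(1)}_{(\xi,\eta)}$\\
Automorphism & $h=\phi(g_1)$ & $1$ & $\chi_1=\xi\circ\phi$ &
$\mu^{(1)}_{\xi\circ\phi}$\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Example of a Factor That Does Not Split}

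\begin{example}
Let $\phi\colon\mathbb{Z}_4\to\mathbb{Z}_2$ be reduction modulo $2$, with both
groups written additively. Here $\cC\cong\mathbb{Z}_4$, and $\cK=\{0,2\}$ has
no complementary subgroup. Take $U_g\ket{j}=\mathrm{i}^{jg}\ket{j}$ and
$\ket{\psi}=\sum_{j=0}^3\sqrt{\mu_j}\ket{j}$, with all $\mu_j>0$.

The eigenspaces of $U_2$ are spanned by $\ket{y}$ and $\ket{y+2}$ for
$y\in\{0,1\}$. On the block $y=1$ we have
$U_1=\mathrm{diag}(\mathrm{i},-\mathrm{i})$. Its square is $-\mI$, so it does
not represent $\mathbb{Z}_2$. This is why the proof of Lemma~\ref{lem:local}
divides by a character. With $\theta_y(g)=\mathrm{i}^{yg}$ we get
$R^y_1=\mathrm{diag}(1,-1)$ on each block. The herald $y$ has probability
$p_y=\mu_y+\mu_{y+2}$, and the corresponding PSC is
\[
  h\mapsto\frac{\sqrt{\mu_y}\ket{y}+(-1)^h\sqrt{\mu_{y+2}}\ket{y+2}}{\sqrt{p_y}},
  \qquad h\in\mathbb{Z}_2 .
\]
\end{example}

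\end{document}
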